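\documentclass[11pt]{article}
\usepackage{fullpage,times,amsthm,amsfonts,amsmath,amssymb,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\ball}{\mathbb{B}_{m,d}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\opnorm}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\poly}{\mathrm{poly}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}

\title{From Radial to Spectral Functions:\\How Wide Must a Depth 2 Network Be?}
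\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safran, Eldan and Shamir showed that depth $2$ networks of width $\poly(d)$ approximate every Lipschitz radial function on the unit ball of $\reals^d$ to any constant accuracy. A radial function is a function of the only singular value of a $1\times d$ matrix. We determine how far their theorem extends to functions of the singular values of an $m\times d$ matrix, where $m\le d$. At any small constant accuracy, width $d\cdot\exp(\Ocal(m^{1/3}\log m))$ suffices for all such $1$-Lipschitz functions, and width $\exp(\Omega(m^{1/3}))$ is necessary. Polynomial width therefore stops being sufficient at $m=(\log d)^{3+o(1)}$. The lower bound holds for the normalized nuclear norm, with no restriction on the weights and essentially none on the activation. For this function we also find the dependence on the accuracy: for $m^{-1/2}\le\epsilon\le c$, the optimal width lies between $\exp(\Omega((m/\epsilon^2)^{1/3}))$ and $d\cdot\exp(\Ocal((m/\epsilon^2)^{1/3}\log m))$. For square matrices, depth $3$ networks achieve the exponent $1/4$ in place of $1/3$.
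\end{abstract}

\section{Introduction}

The separations between depth $2$ and depth $3$ networks of \citet{eldan2016} and \citet{daniely2017} rest on functions which are radial, or reducible to radial ones, and which oscillate faster as the dimension grows. \citet{ses2019} showed that this growth cannot be dispensed with. Every $1$-Lipschitz radial function can be approximated on the unit ball of $\reals^d$, to uniform accuracy $\epsilon$, by a depth $2$ network of width $\exp(\Ocal(\epsilon^{-9}\log(d/\epsilon)))$. Their construction averages a neuron over the rotation group and then samples from the average. They suggested that their observations might apply to larger families of functions.

Later work has examined this suggestion from both sides. \citet{venturi2022} gave upper bounds for other structured targets, and \citet{hsu2021} and \citet{zhu2026} showed that all bounded Lipschitz functions are easy in mean square under product distributions of small radius. In the other direction, \citet{srv2025} embedded a Boolean function in the unit ball to get an $\Ocal(1)$-Lipschitz target which is hard at constant accuracy, provided that the weights are exponentially bounded. Lower bounds with unrestricted weights have been proved on compact domains whose radius grows with the dimension \citep{safran2026,zhu2026}.

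These results do not tell us how much rotational symmetry achieves by itself. To study this, take the input to be a matrix $X\in\reals^{m\times d}$ with $m\le d$. Call $f$ \emph{spectral} if $f(UXV)=f(X)$ for all orthogonal $U$ and $V$, or equivalently, if $f$ depends only on the singular values $s_1(X)\ge\dots\ge s_m(X)$. We measure distances in the Frobenius norm $\norm{\cdot}$, so the domain $\ball=\{X:\norm{X}\le1\}$ is still a Euclidean unit ball. For $m=1$, the spectral functions are exactly the radial ones. For larger $m$, the $1$-Lipschitz spectral functions include
\begin{itemize}
\item the operator norm, and the distance to the set of matrices of rank at most $k$;
\item the normalized nuclear norm $f_*(X):=\frac{1}{\sqrt m}\norm{X}_*=\frac1{\sqrt m}\sum_is_i(X)$.
\end{itemize}
The last function is convex and has no oscillations, and on diagonal matrices it is computed exactly by $2m$ ReLU neurons. We ask the following question:
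\begin{quote}
\emph{For which $m$ can all $1$-Lipschitz spectral functions be approximated to constant accuracy by depth $2$ networks of width $\poly(d)$, and what width is needed for larger $m$?}
\end{quote}

\textbf{Our Results.} We answer this question up to a logarithmic factor in the exponent. For constant $\epsilon$, width $d\cdot\exp(\Ocal(m^{1/3}\log m))$ always suffices (\thmref{thm:spectral}). For small constant $\epsilon$, approximating $f_*$ requires width $\exp(\Omega(m^{1/3}))$, even if the weights are unbounded and every neuron has its own activation (\thmref{thm:lower}). Thus the polynomial bound of \citet{ses2019} extends to $m=\Ocal((\log d/\log\log d)^3)$, and fails whenever $m/\log^3d\to\infty$.

For the nuclear norm, the upper and lower bounds also agree in their dependence on $\epsilon$. Both exponents are $(m/\epsilon^2)^{1/3}$, up to the factor $\log m$ (\thmref{thm:nuclear} and \thmref{thm:lower}). A third layer lowers this to $(m/\epsilon^2)^{1/4}\log m$ (\thmref{thm:depth3}). All of our bounds concern uniform approximation. We do not know whether the factor $\log m$ is necessary.

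We are not aware of an earlier superpolynomial lower bound on the width needed for the nuclear norm. The closest results concern estimating it from linear sketches \citep{li2014,yang2026}. In that model the measurements are combined by an arbitrary function, so $md$ of them always suffice, and no larger lower bound can follow.

\section{Main Results}

This section states the theorems and outlines their proofs, which are given in full in Sec.~\ref{sec:proofs}. A depth $2$ network of width $n$ is a function $N(X)=b_0+\sum_{i=1}^nv_i\sigma(\inner{W_i,X}+b_i)$, where $\inner{W,X}=\tr(W^\top X)$. A depth $3$ network has two hidden layers, and its width is the size of the larger one.

\subsection{Approximation with Width $d\cdot\exp(\tilde{\Ocal}(m^{1/3}))$ Networks}

The upper bounds use the same condition on the activation as \citet{eldan2016} and \citet{ses2019}. It holds for the ReLU and for the standard sigmoids.

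\begin{assumption}\label{asm}
There is $c_\sigma\ge1$ with the following property. If $h:\reals\to\reals$ is $\Lambda$-Lipschitz and constant on each side of $[-T,T]$, then for every $\delta>0$, some univariate depth $2$ network with activation $\sigma$ and width at most $c_\sigma T\Lambda/\delta$ is within $\delta$ of $h$ on all of $\reals$.
\end{assumption}

\begin{theorem}\label{thm:spectral}
Let $\sigma$ satisfy Assumption~\ref{asm}, let $1\le m\le d$ and $0<\epsilon\le1$, and let $f$ be a $1$-Lipschitz spectral function on $\ball$. Then some depth $2$ network $N$ of width $d\cdot\exp(\Ocal(\epsilon^{-27}m^{1/3}\log(2m)))$ satisfies
\[
\sup_{X\in\ball}|N(X)-f(X)|\le\epsilon.
\]
\end{theorem}

Here and in the other upper bounds, the implied constant depends only on $\sigma$. We have not optimized the power of $\epsilon$ in \thmref{thm:spectral}. For the nuclear norm, the same construction gives the correct power.

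\begin{theorem}\label{thm:nuclear}
Let $\sigma$ satisfy Assumption~\ref{asm}, and let $2\le m\le d$ and $1/m\le\epsilon\le1$. Then some depth $2$ network of width $d\cdot\exp(\Ocal((m/\epsilon^2)^{1/3}\log m))$ is within $\epsilon$ of $f_*$ on $\ball$.
\end{theorem}

To see where the cube root comes from, let $y_1,\dots,y_m$ be the eigenvalues of $S=XX^\top$. They sum to at most $1$, so we must be able to tell apart eigenvalues of order $1/m$. The construction for radial functions passes through polynomials in $\norm{X}^2$. However, a bounded polynomial of degree $L$ on $[0,1]$ resolves only the scale $L^{-2}$ near the origin, which would force $L\approx\sqrt m$. We use rational functions instead, as in the approximation of $|x|$ by \citet{newman1964}:
\begin{itemize}
\item Averaging a cosine neuron over Gaussian weights, as in \citet{rahimi2007}, gives $\exp(-\tr(QS))$ for any $Q\succeq0$. Averaging further over a random $Q$ gives $1/\det(I+wS)$.
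\item Multiplying by the $w$-derivative of $\det(I+wS)$ gives $\sum_iy_i/(1+wy_i)$. This is the familiar representation of a resolvent by a ratio of determinants from random matrix theory.
\item Differentiating at $w=L$ gives sums of degree $L$ polynomials in $Ly_i/(1+Ly_i)$, at width $d\cdot\exp(\tilde{\Ocal}(L))$. These resolve the scale $L^{-3}$.
\end{itemize}

\subsection{Impossibility to Approximate with Width $\exp(o(m^{1/3}))$ Networks}

Our main result shows that no other construction does substantially better.

\begin{theorem}\label{thm:lower}
There are universal constants $c_1,c_2,c_3>0$ such that the following holds for $d\ge m\ge c_1$ and $m^{-1/2}\le\epsilon\le c_2$. Let $N(X)=\sum_{i=1}^ng_i(\inner{W_i,X})$, where the $W_i\in\reals^{m\times d}$ are arbitrary and the $g_i:\reals\to\reals$ are Borel measurable and bounded on bounded sets. If $\sup_{X\in\ball}|N(X)-f_*(X)|\le\epsilon$, then
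\[
n\ge\exp\left(c_3\,(m/\epsilon^2)^{1/3}\right).
\]
\end{theorem}

It is natural to try to average each neuron over rotations and bound its contribution separately. This fails when the weights are unrestricted, since very large neurons may cancel one another. Our proof uses only the number of directions $W_i$ and the boundedness of the whole sum:
\begin{itemize}
\item We average $N$ over Gaussian matrices whose columns have covariance $S$. The $l$-th derivative of this average in $S$ is an operator of bounded Frobenius norm, essentially supported on the span of the $n$ tensors $W_i^{\otimes l}$ (\lemref{lem:rank}). That span does not depend on the base point, so it also controls Taylor remainders (\lemref{lem:taylor}).
\item A tensor power of a small, randomly rotated perturbation of $S$ has little overlap with this span (\lemref{lem:rotation}). If $n\le e^{cK}$, then the rotation average of $N$ behaves like a polynomial of degree $K$ in the squared singular values, as long as these are $\Ocal(1/K)$.
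\item There are two distributions of squared singular values, of typical size $\epsilon^2/m$ and maximal size $\Ocal(K^2\epsilon^2/m)$, which have $K$ moments in common but lead to different values of $f_*$ (Lemmas~\ref{lem:moments} and~\ref{lem:value}). The two requirements are compatible up to $K^3\approx m/\epsilon^2$.
\end{itemize}
The rank bound in the first step is a form of the method of partial derivatives \citep{nisan1996}. \citet{zhu2026} also handle unrestricted weights by integrating against derivatives of a test function and comparing trace, rank and Frobenius norm. Hermite expansions were used for depth separation with bounded weights by \citet{bortolotto2026}. Moment matching is a standard method in the estimation of nonsmooth functionals \citep{lepski1999,wu2016}, and \citet{yang2026} applies it to sketches of the nuclear norm. The main new ingredients are Lemmas~\ref{lem:taylor} and~\ref{lem:rotation}, which connect these two methods.

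\subsection{Approximation with Depth $3$ Networks}

\begin{theorem}\label{thm:depth3}
Let $\sigma$ satisfy Assumption~\ref{asm}, and let $m=d\ge2$ and $1/m\le\epsilon\le1$. Then some depth $3$ network of width $\exp(\Ocal((m/\epsilon^2)^{1/4}\log m))$ is within $\epsilon$ of $f_*$ on $\ball$.
\end{theorem}

If $w$ denotes this bound, then at small constant accuracy \thmref{thm:lower} requires width $\exp((\log w)^{4/3-o(1)})$ at depth $2$. So the nuclear norm separates the two depths superpolynomially, with the radius, Lipschitz parameter and accuracy all fixed and the weights unrestricted.

\section{Proofs}\label{sec:proofs}

We write $\norm{\cdot}$ and $\inner{\cdot,\cdot}$ for the Euclidean norm and inner product of vectors, matrices and tensors, and $\opnorm{\cdot}$ for the operator norm. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries. We use the following classical facts.
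\begin{itemize}
\item \emph{Jackson's theorem} \citep[Chapter 7]{devore1993}. If $h$ is even, $\pi$-periodic and $\Lambda$-Lipschitz, then for every integer $L\ge1$ there is a polynomial $\varphi$ of degree less than $L$ with $\sup_\theta|h(\theta)-\varphi(\sin^2\theta)|=\Ocal(\Lambda/L)$.
\item \emph{Gaussian estimates} \citep{davidson2001}. A $\Lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2\Lambda^2}$. For $a\ge b$, the least singular value of a standard Gaussian $a\times b$ matrix is $1$-Lipschitz and has mean at least $\sqrt a-\sqrt b$.
\end{itemize}

\subsection{Proof of \thmref{thm:spectral}}

Let $\Scal=\{S\in\reals^{m\times m}:S\succeq0,\ \tr S\le1\}$, so that $XX^\top\in\Scal$ for $X\in\ball$. For a polynomial $q$ in the entries of $S$, let $|q|_1$ be the sum of the absolute values of its coefficients. We say that $g:\Scal\to\reals$ has \emph{cost at most $t$} if there is a random pair $(q,Q)$, where $q$ is a polynomial of degree at most $t$ and $Q\succeq0$, such that
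\[
g(S)=\E\big[q(S)e^{-\tr(QS)}\big]\qquad\text{and}\qquad\E\big[|q|_1(1+\tr Q)\big]\le e^t.
\]
By taking independent pairs, we see that the cost of a product is at most the sum of the costs. By picking $i$ with probability proportional to $|\alpha_i|$, we see that a combination $\sum_i\alpha_ig_i$ of functions of cost at most $t$ has cost at most $t+\log\max\{1,\sum_i|\alpha_i|\}$. The first lemma converts cost into width, by a sampling argument in the style of \citet{barron1993} and \citet{ses2019}.

\begin{lemma}\label{lem:cost}
If $g$ has cost at most $t$ and $0<\epsilon\le1$, then some depth $2$ network of width $d\cdot\exp(\Ocal(t+\log(2/\epsilon)))$ is within $\epsilon$ of $g(XX^\top)$ on $\ball$.
\end{lemma}

\begin{proof}
We first remove the polynomial factor. We have $S_{ij}=v_+^\top Sv_+-v_-^\top Sv_-$ for $v_\pm=(e_i\pm e_j)/2$. Hence a monomial of degree $k$ is a signed sum of $2^k$ products $x_1\cdots x_k$, where $x_i=v_i^\top Sv_i\in[0,1]$ and $\norm{v_i}\le1$. Put $z_i=1-e^{-x_i/4}\in[0,1/4]$, so that
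\[
x_1\cdots x_k=\prod_{i=1}^k\Big(4\sum_{j\ge1}z_i^j/j\Big).
\]
This power series has nonnegative coefficients, and its value at $(1/2,\dots,1/2)$ is at most $3^k$. Truncating it at total degree $M$ therefore causes an error of at most $3^k2^{-M}$, and leaves coefficients summing to at most $3^k2^M$. Substituting for $z_i$ turns the truncation into a combination of functions $e^{-\tr(Q'S)}$ with $Q'\succeq0$ and $\tr Q'\le M$, whose absolute coefficients sum to at most $3^k4^M$.

Do this for every monomial of $q$, choosing $M=\Ocal(t+\log(2/\epsilon))$ so that $(6e)^t2^{-M}\le\epsilon/4$. Then $g$ is within $\epsilon/4$ of $\int e^{-\tr(QS)}d\mu(Q)$, for a signed measure $\mu$ with
\[
\int(1+\tr Q)\,d|\mu|\le V:=(6e)^t4^M(1+M).
\]
We can write this integral as $V\,\E[\xi e^{-\tr(QS)}]$ for a random pair $(\xi,Q)$ with $|\xi|\le1$ and $\E\tr Q\le1$.

Let $W=(2Q)^{1/2}Z$, where $Z$ is an independent standard Gaussian $m\times d$ matrix. Given $Q$, the variable $\inner{W,X}$ is centered Gaussian with variance $2\tr(QS)$, where $S=XX^\top$. Thus the integral equals $V\,\E[\xi\cos\inner{W,X}]$, and moreover $\E\inner{W,X}^2\le2$ and $\E\norm W^2\le2d$. Set $T=4\sqrt{V/\epsilon}$ and $h(z)=\cos(\min\{|z|,T\})-1$. By Chebyshev's inequality, replacing the cosine by $1+h$ causes an error of at most $4V/T^2=\epsilon/4$.

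The function $h$ is $1$-Lipschitz and vanishes at $0$. For $n_0$ independent copies $(\xi_i,W_i)$, symmetrization and the contraction principle \citep[Theorem 4.12]{ledoux1991} give
\[
\E\sup_{X\in\ball}\Big|\frac1{n_0}\sum_{i=1}^{n_0}\xi_ih(\inner{W_i,X})-\E[\xi h(\inner{W,X})]\Big|\le4\sqrt{\frac{\E\norm W^2}{n_0}}\le4\sqrt{\frac{2d}{n_0}}.
\]
With $n_0=\lceil512dV^2/\epsilon^2\rceil$, some realization makes the supremum at most $\epsilon/4V$. Finally, use Assumption~\ref{asm} to approximate $h$ to accuracy $\epsilon/4V$. The resulting network has error at most $\epsilon$ and width at most $4c_\sigma n_0TV/\epsilon$.
\end{proof}

The next lemma shows that certain rational functions have small cost.

\begin{lemma}\label{lem:rational}
Let $L\ge1$ be an integer, let $\varphi$ be a polynomial of degree at most $L$ with $|\varphi|\le2$ on $[0,1]$, and let
\[
\psi(y)=(1+Ly)\,\varphi\Big(\frac{Ly}{1+Ly}\Big).
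\]
Then $\tr\psi(S)$ is within $e^{-L}$ on $\Scal$ of a function of cost $\Ocal(L\log(2mL))$.
\end{lemma}

\begin{proof}
Let $z=Ly/(1+Ly)$, so that $1+Ly=1/(1-z)$. Then
\[
\psi(y)=\varphi(1)(1+Ly)+\sum_{k=0}^{L-1}\alpha_kz^k,\qquad\text{where}\quad\sum_k\alpha_kz^k=\frac{\varphi(z)-\varphi(1)}{1-z}.
\]
Expanding $\varphi$ in Chebyshev polynomials shows that $\sum_k|\alpha_k|=e^{\Ocal(L)}$. The first term and the term $k=0$ contribute an affine function of $\tr S$, which has the required cost. It remains to treat the sums $\sum_iz_i^k$ for $1\le k<L$, where $z_i=Ly_i/(1+Ly_i)$ and the $y_i$ are the eigenvalues of $S$.

Let $\Dcal(w)=\det(I+wS)=\sum_jE_j(S)w^j$. Here $E_j$ is the sum of the principal $j\times j$ minors, so $|E_j|_1\le m^j$, and $0\le E_j\le1/j!$ on $\Scal$. Let $Q=(gg^\top+g'g'^\top)/2$ for independent standard Gaussian $g,g'\in\reals^m$. Diagonalizing $S$ gives $\E e^{-w\tr(QS)}=1/\Dcal(w)$ whenever $\operatorname{Re}w\ge0$. Therefore, for complex $|\zeta|\le1$,
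\begin{equation}\label{eq:generating}
\sum_{k\ge1}\zeta^{k-1}\sum_iz_i^k=\sum_i\frac{Ly_i}{1+(L-L\zeta)y_i}=L\,\Dcal'(L-L\zeta)\,\E e^{-(L-L\zeta)\tr(QS)}.
\end{equation}
Replace $\Dcal$ on the right by its truncation $\Dcal_M$ at degree $M$. The expectation has modulus at most $1$, so the right hand side changes by at most
\[
L\sum_{j\ge M}(2L)^j/j!\le L2^{-M}e^{4L}.
\]
By Cauchy's estimate, each Taylor coefficient in $\zeta$ changes by at most the same amount. A suitable $M=\Ocal(L)$ makes the total error in $\tr\psi(S)$ at most $e^{-L}$.

After the replacement, the coefficient of $\zeta^{k-1}$ in \eqref{eq:generating} is $\E[q(S)e^{-\tr(LQS)}]$, where $q$ is the coefficient of $\zeta^{k-1}$ in $L\Dcal_M'(L-L\zeta)e^{L\zeta\tr(QS)}$. This polynomial has degree at most $M+L$. Since $\sum_{i,j}|Q_{ij}|\le m\tr Q$, it satisfies $|q|_1\le(2mL)^{\Ocal(L)}(1+\tr Q)^L$. Finally, $\tr Q$ is a sum of $m$ independent standard exponential variables, so $\E(1+\tr Q)^{L+1}\le(m+L+1)^{L+1}$. The bound on the cost follows.
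\end{proof}

\begin{proof}[Proof of \thmref{thm:spectral}]
We may assume that $f(0)=0$, so that $|f|\le1$. It suffices to achieve accuracy $\Ocal(\epsilon)$.

We first show that $f$ is nearly determined by a few sums over the eigenvalues $y_1\ge\dots\ge y_m$ of $XX^\top$. Let $\tau_j=\frac{\epsilon^2}{m}(1+\epsilon^2)^j$ for $0\le j\le J$, where $J$ is the first index with $\tau_J\ge1$. Let $\nu(\tau)=|\{i:y_i>\tau\}|$, and define $G=(G_0,\dots,G_J)$ by
\[
G_j(X)=\sum_i\min\{y_i,\tau_j\}=\int_0^{\tau_j}\nu(\tau)\,d\tau\in[0,1].
\]
On $[\tau_j,\tau_{j+1}]$, the monotone function $\nu$ differs from its average by at most $\nu(\tau_j)-\nu(\tau_{j+1})$. The integral of these differences over all the intervals is at most
\[
\epsilon^2\sum_{j<J}\tau_j\big(\nu(\tau_j)-\nu(\tau_{j+1})\big)\le\epsilon^2\sum_iy_i\le\epsilon^2.
\]
For a second matrix $X'\in\ball$, using also $m\tau_0=\epsilon^2$, we obtain
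\[
\sum_i(s_i(X)-s_i(X'))^2\le\sum_i|y_i-y_i'|=\int_0^\infty|\nu-\nu'|\le3\epsilon^2+2\norm{G(X)-G(X')}_1,
\]
where $y'$ and $\nu'$ correspond to $X'$. Apply the Lipschitz condition to the diagonal matrices with these singular values, and use $\sqrt x\le\epsilon/2+x/2\epsilon$. This gives $|f(X)-f(X')|\le2\epsilon+\norm{G(X)-G(X')}_1/\epsilon$. Consequently,
\[
H(v):=\min\Big\{1,\ \inf_{X'\in\ball}\big(f(X')+\norm{v-G(X')}_1/\epsilon\big)\Big\}
\]
takes values in $[-1,1]$, is $(1/\epsilon)$-Lipschitz for $\norm\cdot_1$, and satisfies $|H(G(X))-f(X)|\le2\epsilon$.

Next, we approximate $G_j$ to accuracy $\delta_j=\epsilon^2/(j+1)^2$. Let $\tau=\tau_j\le2$ and $L=L_j=\lceil C\delta_j^{-2}\tau_j^{-1/3}\rceil$, where $C$ is a large constant. Under the substitution $Ly=\tan^2\theta$ we have $z=Ly/(1+Ly)=\sin^2\theta$ and
\[
\min\{y,\tau\}=y\,h(\theta),\qquad h(\theta)=\min\{1,L\tau\cot^2\theta\}.
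\]
Wherever $h<1$, we have $|h'|=2L\tau|\cot\theta|(1+\cot^2\theta)\le2\sqrt{L\tau}+2/\sqrt{L\tau}$. Jackson's theorem gives $\varphi_0$ of degree less than $L$ with
\[
|h(\theta)-\varphi_0(z)|=\Ocal\big(\tau^{1/2}L^{-1/2}+\tau^{-1/2}L^{-3/2}\big)\le\delta_j/2.
\]
Apply \lemref{lem:rational} with $\varphi(z)=z\varphi_0(z)/L$, for which $\psi(y)=y\varphi_0(z)$. Since $\sum_iy_i\le1$ and $e^{-L}\le\delta_j/2$, we get a function $g_j$ of cost $\Ocal(L_j\log(2m/\epsilon))$ which is within $\delta_j$ of $G_j$. The function $\hat g_j=(g_j+\delta_j)/(1+2\delta_j)$ takes values in $[0,1]$ and is within $2\delta_j$ of $G_j$.

Finally, let $k_j=\lceil\delta_j^{-2}\rceil$, and consider the Bernstein polynomial $\tilde H(v)=\E H(\xi_0/k_0,\dots,\xi_J/k_J)$, where the $\xi_j\sim\mathrm{Binomial}(k_j,v_j)$ are independent. On $[0,1]^{J+1}$ we have $|\tilde H-H|\le\sum_j\delta_j/\epsilon=\Ocal(\epsilon)$. Thus $\tilde H(\hat g_0,\dots,\hat g_J)$ is within $\Ocal(\epsilon)$ of $f$. It is a combination of the products $\prod_j\hat g_j^{i_j}(1-\hat g_j)^{k_j-i_j}$, with absolute coefficients summing to at most $\prod_j2^{k_j}$. Its cost is therefore $\Ocal(\log(2m/\epsilon)\sum_jk_jL_j)$, where
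\[
\sum_jk_jL_j=\Ocal\Big(\epsilon^{-8}(m/\epsilon^2)^{1/3}\sum_{j\ge0}(j+1)^8(1+\epsilon^2)^{-j/3}\Big)=\Ocal\big(\epsilon^{-80/3}m^{1/3}\big).
\]
Since $\log(2m/\epsilon)=\Ocal(\epsilon^{-1/3}\log(2m))$, the theorem follows from \lemref{lem:cost}.
\end{proof}

\subsection{Proof of \thmref{thm:nuclear}}

Let $L=\lceil C(m/\epsilon^2)^{1/3}\rceil$ for a large constant $C$, and note that $L=\Ocal(m)$. With $Ly=\tan^2\theta$, we have $\sqrt y/(1+Ly)=|\sin\theta\cos\theta|/\sqrt L$, which is $L^{-1/2}$-Lipschitz in $\theta$. By Jackson's theorem, there is $\psi$ as in \lemref{lem:rational} such that $|\psi(y)-\sqrt y|=\Ocal(L^{-3/2}(1+Ly))$ for all $y\ge0$. Summing over the eigenvalues of $XX^\top$,
\[
\Big|\frac{\tr\psi(XX^\top)}{\sqrt m}-f_*(X)\Big|=\Ocal\Big(\frac{\sqrt m}{L^{3/2}}+\frac1{\sqrt{Lm}}\Big)\le\frac\epsilon3,
\]
where the last step uses $\epsilon\ge1/m$. Also $e^{-L}\le\epsilon/3$. Applying \lemref{lem:rational}, and then \lemref{lem:cost} with accuracy $\epsilon/3$, proves the theorem.\qed

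\subsection{Proof of \thmref{thm:lower}}

Let $\eta\in(0,1/4)$ be a universal constant, which will be fixed at the end. Throughout, $m$ is sufficiently large and $m^{-1/2}\le\epsilon<1$. Put
\[
p=\lfloor\eta m\rfloor,\qquad r=\lfloor p/112\rfloor,\qquad\Hcal=\reals^{p\times m},\qquad D=pm,\qquad R=4\sqrt D,\qquad\rho=1-\epsilon^2.
\]
We use only inputs supported on the upper left $p\times m$ block, so we may regard both the inputs and the $W_i$ as elements of $\Hcal$. Let $F(X)=N(X/R)$ when $\norm X\le R$, and $F(X)=0$ otherwise. Then $|F|\le2$.

A $p\times p$ matrix $B$ acts on $\Hcal$ by left multiplication, and all tensor products of such matrices below are operators on $\Hcal^{\otimes l}$. Recall that $0\preceq B\preceq B'$ implies $B^{\otimes l}\preceq B'^{\otimes l}$. Let $\Pi_l$ be the orthogonal projection of $\Hcal^{\otimes l}$ onto the span of $W_1^{\otimes l},\dots,W_n^{\otimes l}$, with $\Pi_0=1$. It has rank at most $n$ and commutes with permutations of the factors.

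For $x\in\Hcal$, a $p\times p$ matrix $S\succ0$, and a standard Gaussian $Z\in\Hcal$, define
\[
u(x,S)=\E F(x+S^{1/2}Z),\qquad T_l(x,S)=\frac{\nabla_x^{2l}u(x,S)}{2^l\,l!}.
\]
We view the symmetric tensor $T_l$ as an operator on $\Hcal^{\otimes l}$. The function $u$ is smooth. By the heat equation, its derivative in $S$ along a symmetric matrix $B$ is $\partial_Bu=\frac12\inner{\nabla_x^2u,B}$. Hence
\begin{equation}\label{eq:heat}
\frac1{l!}\,\partial_{B_1}\cdots\partial_{B_l}u(x,S)=\inner{T_l(x,S),B_1\otimes\dots\otimes B_l}.
\end{equation}
We begin by bounding these derivatives.

\begin{lemma}\label{lem:rank}
For all $x$ and $l$, we have $\norm{T_l(x,I)}\le2$. If moreover $\norm x\le2\sqrt D$ and $l\le D^{0.9}$, then for every positive semidefinite operator $\bB$ on $\Hcal^{\otimes l}$,
\begin{align}
|\inner{T_l(x,I),\bB}|&\le2\tr(\Pi_l\bB)+e^{-D/20}\opnorm\bB,\label{eq:iso}\\
|\inner{T_l(x,S),\bB}|&\le3n\,t^{-l}\opnorm\bB\qquad\text{whenever }0\prec tI\preceq S\preceq I.\label{eq:aniso}
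\end{align}
\end{lemma}

\begin{proof}
The case $l=0$ is immediate, so assume $l\ge1$. Let $\gamma$ be the standard Gaussian density on $\Hcal$, let $\tilde F(z)=F(x+S^{1/2}z)$, and let
\[
T=(S^{1/2})^{\otimes l}\,T_l(x,S)\,(S^{1/2})^{\otimes l}=\frac1{2^ll!}\int\tilde F\,\nabla^{2l}\gamma.
\]
The Hermite polynomials $\partial^\alpha\gamma/(\sqrt{\alpha!}\,\gamma)$ are orthonormal in $L_2(\gamma)$, and each multi-index $\alpha$ of order $2l$ occurs in $(2l)!/\alpha!$ entries of $T$. Bessel's inequality gives $\norm T^2\le4(2l)!/(2^ll!)^2\le4$. This proves the first assertion.

Now suppose that $\norm x\le2\sqrt D$ and $S\preceq I$. On the ball $\norm z\le2\sqrt D$, the function $\tilde F$ is a sum of $n$ bounded functions, of which the $i$-th depends only on $\inner{V_i,z}$, where $V_i=S^{1/2}W_i$. Choose a smooth cutoff $\chi$ which equals $1$ for $\norm z\le\frac32\sqrt D$, vanishes for $\norm z\ge2\sqrt D$, and whose partial derivatives of order at most $2l$ are bounded by $D^{\Ocal(l)}$. For instance, convolve the indicator of the ball of radius $\frac74\sqrt D$ with $2l$ copies of a fixed smooth product density rescaled to $[-\frac1{8l},\frac1{8l}]^D$, and let each derivative fall on a different copy. Put
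\[
T'=\frac1{2^ll!}\int\tilde F\,\nabla^{2l}(\chi\gamma).
\]
The contribution of the $i$-th summand to $T'$ is a symmetric tensor. Its contraction with any $v\perp V_i$ vanishes, as we see by integrating first along lines parallel to $v$. It is therefore a multiple of $V_i^{\otimes2l}$. Thus $T'=\Pi T'\Pi$, where $\Pi$ is the projection onto the span of the $V_i^{\otimes l}$.

By the Leibniz rule, the Cauchy--Schwarz inequality and the orthonormality above, each of the $D^{2l}$ entries of $T-T'$ has absolute value at most
\[
D^{\Ocal(l)}\,\pr\big[\norm Z\ge\tfrac32\sqrt D\big]^{1/2}\le D^{\Ocal(l)}e^{-D/16}.
\]
The map $T\mapsto\Pi T\Pi$ is an orthogonal projection which fixes $T'$, so $\norm{T-\Pi T\Pi}\le\norm{T-T'}$. Since $\norm\bB\le D^{l/2}\opnorm\bB$ and $l\le D^{0.9}$, we conclude that
\[
|\inner{T,\bB}|\le\norm T\,\norm{\Pi\bB\Pi}+\norm{T-T'}\,\norm\bB\le2\tr(\Pi\bB)+e^{-D/20}\opnorm\bB.
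\]
For $S=I$ this is \eqref{eq:iso}. Applying it to $(S^{-1/2})^{\otimes l}\bB(S^{-1/2})^{\otimes l}$ and using $\tr\Pi\le n$ gives \eqref{eq:aniso}.
\end{proof}

We will need covariances with some eigenvalues close to $0$ and others much larger than $1$. The Taylor series at $I$ need not converge there, but its truncation at a suitable order can still be controlled.

\begin{lemma}\label{lem:taylor}
Let $1\le K\le m^{2/3}$ be an integer. Let $P$ be an orthogonal projection on $\reals^p$, and let $A\succeq0$ be a $p\times p$ matrix with trace at most $p$ and $\opnorm A\le p/K$. Put $\tau=\tr(\Pi_K(P+A)^{\otimes K})$. Then
\[
\Big|u(0,I-\rho P+A)-\sum_{l<K}\inner{T_l(0,I),(A-\rho P)^{\otimes l}}\Big|\le m^{\Ocal(1)}n\,(\tau+e^{-K}).
\]
\end{lemma}

\begin{proof}
We first expand in the direction $P$. Let $q_j(x)=\inner{T_j(x,I),P^{\otimes j}}$ and $J=\lceil K/\epsilon^2\rceil+1$. Note that $J\le m^{5/3}+2\le D^{0.9}$. For $\norm x\le2\sqrt D$, Taylor's formula with \eqref{eq:heat} and \eqref{eq:aniso} gives
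\[
\Big|u(x,I-\rho P)-\sum_{j<J}(-\rho)^jq_j(x)\Big|\le3nJ\int_0^\rho\frac{(\rho-t)^{J-1}}{(1-t)^J}\,dt\le\frac{3nJ\rho^{J-1}}{\epsilon^2}\le3nJm\,e^{-K},
\]
where we used $(\rho-t)/(1-t)\le\rho$. For $j\ge K$, the range of $\Pi_j$ is contained in that of $\Pi_K\otimes\Pi_{j-K}$, so
\[
\tr(\Pi_jP^{\otimes j})\le\tr(\Pi_KP^{\otimes K})\tr(\Pi_{j-K})\le n\tau.
\]
Bounding the terms $K\le j<J$ by \eqref{eq:iso}, we get
\begin{equation}\label{eq:firststep}
\Big|u(x,I-\rho P)-\sum_{j<K}(-\rho)^jq_j(x)\Big|\le m^{\Ocal(1)}n\,(\tau+e^{-K})\qquad\text{for }\norm x\le2\sqrt D.
\end{equation}
For arbitrary $x$, the left hand side is at most $m^{\Ocal(K)}$, by the first assertion of \lemref{lem:rank}.

Let $Y=A^{1/2}Z'$, where $Z'$ is an independent copy of $Z$. Then $\E\norm Y^2\le D$, and Gaussian concentration gives
\begin{equation}\label{eq:tail}
\pr\big[\norm Y>2\sqrt D\big]\le e^{-DK/2p}=e^{-mK/2}.
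\end{equation}
Set $x=Y$ in \eqref{eq:firststep} and take expectations. The event in \eqref{eq:tail} contributes at most $m^{\Ocal(K)}e^{-mK/2}\le e^{-K}$. Hence $u(0,I-\rho P+A)$ is within $m^{\Ocal(1)}n(\tau+e^{-K})$ of $\sum_{j<K}(-\rho)^jh_j(1)$, where
\[
h_j(\theta)=\E q_j(\sqrt\theta\,Y)=\inner{T_j(0,I+\theta A),P^{\otimes j}}.
\]

We now expand in the direction $A$. By \eqref{eq:heat},
\[
\frac{h_j^{(k)}(\theta)}{k!}=\binom{j+k}{j}\,\E\inner{T_{j+k}(\sqrt\theta\,Y,I),P^{\otimes j}\otimes A^{\otimes k}}.
\]
Replace $h_j(1)$ by the value of its Taylor polynomial at $0$ of degree $K-j-1$. By \lemref{lem:rank} and \eqref{eq:tail}, the error is at most
\[
2\binom Kj\tr\big(\Pi_K(P^{\otimes j}\otimes A^{\otimes(K-j)})\big)+m^{\Ocal(K)}\big(e^{-D/20}+e^{-mK/2}\big).
\]
Since $\Pi_K$ commutes with permutations of the factors, these errors sum to at most $2\tau+e^{-K}$. The retained terms add up to
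\[
\sum_{j+k<K}\binom{j+k}j(-\rho)^j\inner{T_{j+k}(0,I),P^{\otimes j}\otimes A^{\otimes k}}=\sum_{l<K}\inner{T_l(0,I),(A-\rho P)^{\otimes l}}.\qedhere
\]
\end{proof}

Next, we bound $\tau$ for a randomly rotated perturbation. The proof uses the fact that $\Pi_l$ has small rank however its $2l$ tensor factors are divided between rows and columns.

\begin{lemma}\label{lem:rotation}
Let $b_1,\dots,b_r\ge0$, let $U$ be a uniformly random $p\times r$ matrix with orthonormal columns, and let $B=U\diag(b)U^\top$. Then for every $l\ge0$,
\[
\E\tr(\Pi_lB^{\otimes l})\le2n^2\Big(\frac4p\Big(\sum_ib_i+2l\max_ib_i\Big)\Big)^l.
\]
\end{lemma}

\begin{proof}
We may assume that $b_1\ge\dots\ge b_r\ge b_{r+1}:=0$. Generate $U$ by applying Gram--Schmidt to the columns $g_1,\dots,g_r$ of a standard Gaussian $p\times r$ matrix $G$. Then $U$ is independent of $G^\top G$. Since $r\le p/112$, the event that all singular values of $G$ are at least $\sqrt p/2$ has probability at least $1/2$. On this event, the projection $P_k$ onto the span of $g_1,\dots,g_k$ satisfies $P_k\preceq\frac4p\sum_{i\le k}g_ig_i^\top$ for every $k$, and hence
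\[
B=\sum_k(b_k-b_{k+1})P_k\preceq\frac4pM,\qquad\text{where }M=\sum_ib_ig_ig_i^\top.
\]
The event is independent of $B$, so
\begin{equation}\label{eq:compare}
\E\tr(\Pi_lB^{\otimes l})\le2(4/p)^l\inner{\Pi_l,\E M^{\otimes l}}.
\end{equation}

View $\E M^{\otimes l}$ as an element of $\Hcal^{\otimes2l}$, with entries indexed by $(i_1,j_1),\dots,(i_{2l},j_{2l})$. Wick's formula for Gaussian moments gives $\E M^{\otimes l}=\sum_\pi c_\pi\Delta_\pi$ with $c_\pi\ge0$. Here $\pi$ ranges over the perfect matchings of $\{1,\dots,2l\}$, and $\Delta_\pi$ has entries
\[
\prod_{\{k,k'\}\in\pi}\mathbf 1[i_k=i_{k'}]\cdot\prod_{k=1}^l\mathbf 1[j_k=j_{l+k}].
\]
Setting all indices to $1$ shows that $\sum_\pi c_\pi=\E M_{11}^l$, where $M_{11}=\sum_ib_iG_{1i}^2$. Gaussian integration by parts gives
\[
\E M_{11}^{k+1}=\sum_ib_i\,\E\big[M_{11}^k+2kb_iG_{1i}^2M_{11}^{k-1}\big]\le\Big(\sum_ib_i+2k\max_ib_i\Big)\E M_{11}^k.
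\]
Thus $\sum_\pi c_\pi\le(\sum_ib_i+2l\max_ib_i)^l$. By \eqref{eq:compare}, it remains to show that $|\inner{\Pi_l,\Delta_\pi}|\le n^2$.

The union of two perfect matchings is bipartite. We can therefore split $\{1,\dots,2l\}$ into two sets of size $l$, so that every pair in $\pi$ and every pair $\{k,l+k\}$ has one element in each set. Arrange tensors as matrices according to this split. Then $\Delta_\pi$ becomes a permutation matrix, which has operator norm $1$. On the other hand, $\Pi_l$ is a linear combination of the $n^2$ product tensors $W_i^{\otimes l}\otimes W_{i'}^{\otimes l}$, so it becomes a matrix of rank at most $n^2$. Its Frobenius norm is still at most $\sqrt n$, so its nuclear norm is at most $n^{3/2}$. Hence $|\inner{\Pi_l,\Delta_\pi}|\le n^{3/2}$.
\end{proof}

The last two lemmas concern the target function rather than the network.

\begin{lemma}\label{lem:moments}
There are universal constants $c_0>0$ and $C_0\ge1$ such that for every integer $K\ge2$, there are probability measures $\mu_0,\mu_1$ on $[0,K^2]$ which have the same first $K$ moments, have mean at most $C_0$, and satisfy $\int\sqrt t\,d\mu_1-\int\sqrt t\,d\mu_0\ge c_0$.
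\end{lemma}

\begin{proof}
The polynomial $\omega(t)=t(t-2)(t-3)\prod_{j=1}^K(1-t/j^2)$ has $K+3$ simple roots in $[0,K^2]$. Give each root $t$ the signed weight $w_t=1/\omega'(t)$, so that $1/\omega(z)=\sum_tw_t/(z-t)$. Expanding at infinity shows that $\sum_tw_tt^k=0$ for $0\le k\le K$. We have $w_0=1/6$, and $w_2,w_3$ are bounded because $\prod_{j\ge1}(1-t/j^2)$ converges to a nonzero limit for $t=2,3$. Moreover,
\[
|\omega'(j^2)|=|j^2-2|\,|j^2-3|\,\frac{(K-j)!\,(K+j)!}{2\,(K!)^2}\ge\frac{|j^2-2|\,|j^2-3|}2.
\]
It follows that $\sum_t(1+t)|w_t|=\Ocal(1)$.

Using $\sqrt t=\frac1\pi\int_0^\infty(1-\frac x{t+x})x^{-1/2}dx$ and $\prod_j(1+x/j^2)\le e^{2x}$, we find that
\[
-\sum_tw_t\sqrt t=-\frac1\pi\int_0^\infty\frac{\sqrt x}{\omega(-x)}\,dx\ge\frac1\pi\int_0^\infty\frac{e^{-2x}\,dx}{\sqrt x\,(x+2)(x+3)}>0.
\]
The positive and negative parts of $w$ have the same mass, which lies between $1/6$ and a universal constant. Normalizing them gives $\mu_0$ and $\mu_1$, respectively.
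\end{proof}

For $a\in[0,\infty)^r$ and $U$ as in \lemref{lem:rotation}, define
\[
P=UU^\top,\qquad A=U\diag(a)U^\top,\qquad S=I-\rho P+A,\qquad\Phi(a)=\E_Zf_*(S^{1/2}Z/R).
\]
The eigenvalues of $S$ are $\epsilon^2+a_1,\dots,\epsilon^2+a_r$, together with $p-r$ ones. In particular, $\Phi$ does not depend on $U$.

\begin{lemma}\label{lem:value}
There is a number $\kappa$, independent of $a$, such that
\[
\frac{1-2\sqrt\eta}R\sum_{i=1}^r\sqrt{\epsilon^2+a_i}\ \le\ \Phi(a)-\kappa\ \le\ \frac1R\sum_{i=1}^r\sqrt{\epsilon^2+a_i}.
\]
\end{lemma}

\begin{proof}
After a rotation of the rows, $S^{1/2}Z$ consists of a block $Z_1$ above a block $\Sigma Z_2$. Here $Z_1$ and $Z_2$ are independent standard Gaussian matrices with $p-r$ and $r$ rows, and $\Sigma=\diag(\sqrt{\epsilon^2+a_i})$. Put $\kappa=\E\norm{Z_1}_*/(R\sqrt m)$. The upper bound follows from the triangle inequality, since each row of $Z_2$ has expected norm at most $\sqrt m$.

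For the lower bound, condition on $Z_1$ and rotate the columns so that $Z_1$ is supported on the first $p-r$ of them. The remaining columns of $Z_2$ form a standard Gaussian $r\times(m-p+r)$ matrix $Z_3$. The nuclear norm of a block matrix is at least the sum of the nuclear norms of its diagonal blocks, so
\[
\norm{S^{1/2}Z}_*\ge\norm{Z_1}_*+\norm{\Sigma Z_3}_*\ge\norm{Z_1}_*+s_r(Z_3)\tr\Sigma.
\]
Finally, $\E s_r(Z_3)\ge\sqrt{m-p+r}-\sqrt r\ge(1-2\sqrt\eta)\sqrt m$.
\end{proof}

\begin{proof}[Proof of \thmref{thm:lower}]
Fix $\eta$ so that $2\sqrt{\eta C_0}\le c_0/2$. Then $r/R$ is bounded below by a universal constant. We can therefore choose $\lambda=C_1\epsilon$, with a universal $C_1\ge1$, such that $\frac rR(c_0\lambda/2-\epsilon)\ge3\epsilon$. Choose $c_2$ so small that $C_0\lambda^2\le1$, and set
\[
K=\big\lfloor(r/\lambda^2)^{1/3}\big\rfloor.
\]
Then $K=\Theta((m/\epsilon^2)^{1/3})$, and $2\le K\le m^{2/3}\le r$ for large $m$.

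For $\iota\in\{0,1\}$, let $\E_\iota$ denote expectation over $a=\lambda^2(t_1,\dots,t_r)$, where the $t_i$ are drawn independently from the measure $\mu_\iota$ of \lemref{lem:moments}. Since $\lambda\sqrt{t_i}\le\sqrt{\epsilon^2+a_i}\le\epsilon+\lambda\sqrt{t_i}$, Lemmas~\ref{lem:moments} and~\ref{lem:value} give
\begin{equation}\label{eq:gap}
\E_1\Phi-\E_0\Phi\ge\frac rR\big(c_0\lambda-2\sqrt{\eta C_0}\,\lambda-\epsilon\big)\ge3\epsilon.
\end{equation}
In contrast,
\[
\Psi(a):=\E_U\sum_{l<K}\inner{T_l(0,I),(A-\rho P)^{\otimes l}}
\]
is a polynomial in $a$ of degree less than $K$, so $\E_1\Psi=\E_0\Psi$. We will show that $\Phi$ and $\Psi$ are close unless $n$ is large.

Under both distributions, $\E_\iota a_i\le1$ and $a_i\le\lambda^2K^2\le r/K$. Expand $(\sum_ia_i)^K$ and choose the $K$ indices one at a time. A new index has at most $r$ possible values and contributes a factor of at most $1$ to the expectation. A repeated index has at most $K$ possible values and contributes a factor of at most $r/K$. Hence $\E_\iota(\sum_ia_i)^K\le(2r)^K$. Put $\beta=\frac4p(5r+\sum_ia_i)$. By Minkowski's inequality,
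\begin{equation}\label{eq:beta}
\E_\iota(2\beta)^K\le(56r/p)^K\le2^{-K}.
\end{equation}
Also, \lemref{lem:rotation} with $b_i=1+a_i$ gives
\begin{equation}\label{eq:overlap}
\E_U\tr\big(\Pi_l(P+A)^{\otimes l}\big)\le2n^2\beta^l\qquad\text{for all }l\le K.
\end{equation}

Suppose first that $\beta\le1/2$. Then $A$ satisfies the assumptions of \lemref{lem:taylor}, and with \eqref{eq:overlap} we get $|\E_Uu(0,S)-\Psi(a)|\le m^{\Ocal(1)}n^32^{-K}$. The matrix $X=S^{1/2}Z$ has the same law as $Y+(I-\rho P)^{1/2}Z$, with $Y$ as in \eqref{eq:tail}. Thus $\E\norm X^2\le2D$ and $\pr[\norm X>R]\le e^{-mK/2}+e^{-D/2}$. Since $N$ is within $\epsilon$ of $f_*$ on the unit ball, the Cauchy--Schwarz inequality gives
\[
|u(0,S)-\Phi(a)|\le\epsilon+\E\Big[\frac{\norm X}R\,\mathbf 1[\norm X>R]\Big]\le\epsilon+2^{-K}.
\]

Suppose next that $\beta>1/2$. Then $0\le\Phi(a)\le\sqrt{m\tr S}/R\le\frac14\sqrt{1+\beta}\le2\beta$. Expanding $(A-\rho P)^{\otimes l}$ and applying \eqref{eq:iso} to each term gives, for $l<K$,
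\[
|\inner{T_l(0,I),(A-\rho P)^{\otimes l}}|\le2\tr\big(\Pi_l(P+A)^{\otimes l}\big)+e^{-D/20}(1+r)^K.
\]
The last term is at most $1$, so \eqref{eq:overlap} yields $|\Psi(a)|\le5Kn^2(2\beta)^K$.

In both cases,
\[
|\Phi(a)-\Psi(a)|\le\epsilon+m^{\Ocal(1)}n^3\big(2^{-K}+(2\beta)^K\big).
\]
Take expectations under the two distributions, and use \eqref{eq:gap}, \eqref{eq:beta} and $\E_1\Psi=\E_0\Psi$. We obtain
\[
3\epsilon\le2\epsilon+m^{\Ocal(1)}n^32^{-K}.
\]
Since $\epsilon\ge m^{-1/2}$ and $K=\Omega(m^{1/3})$, this implies $n\ge2^{K/4}$ for large $m$, as required.
\end{proof}

\subsection{Proof of \thmref{thm:depth3}}

We divide the evaluation of a matrix polynomial between two layers, following the idea of \citet{paterson1973}. Jackson's theorem for $|\sin\theta|$ gives an integer $b=\Ocal((m/\epsilon^2)^{1/4})$ and a polynomial $\varphi$ of degree less than $b^2$, such that $|\varphi(y)-\sqrt y|\le\epsilon/(2\sqrt m)$ on $[0,1]$. Then $\tr\varphi(XX^\top)/\sqrt m$ is within $\epsilon/2$ of $f_*(X)$.

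Let $M_k$ be the $k$-th Chebyshev polynomial evaluated at $2XX^\top-I$. On $\ball$, its entries lie in $[-1,1]$. We have $\varphi(XX^\top)=\sum_{k<b^2}\alpha_kM_k$ with $|\alpha_k|\le4$, and
\[
M_{k+b}=2M_bM_k-M_{k-b}\qquad\text{for }k\ge b.
\]
Let $v(X)$ list the entries of $M_0,\dots,M_{2b-1}$. Iterating the recurrence at most $b$ times shows that $\tr\varphi(XX^\top)/\sqrt m=\Gamma(v(X))$ for a polynomial $\Gamma$. Both $\Gamma$ and the coordinates of $v$ are polynomials of degree $\Ocal(b)$ in $m^{\Ocal(1)}$ variables, with absolute coefficients summing to $m^{\Ocal(b)}$.

Any such polynomial can be approximated to accuracy $\delta\le1$, for variables in $[-2,2]$, by a depth $2$ network of width $m^{\Ocal(b)}/\delta$. Indeed, it has $m^{\Ocal(b)}$ monomials, each of which can be written as
\[
x_1\cdots x_k=\frac1{2^kk!}\sum_{\xi\in\{\pm1\}^k}\xi_1\cdots\xi_k\,(\xi_1x_1+\dots+\xi_kx_k)^k,
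\]
and Assumption~\ref{asm} applies to the function $z\mapsto z^k$ on $[-2k,2k]$, extended by constants. Approximate $\Gamma$ in this way to accuracy $\epsilon/4$. Since $\Gamma$ is $m^{\Ocal(b)}$-Lipschitz on this cube for the maximum norm, it suffices to approximate each coordinate of $v$ to accuracy $\epsilon m^{-\Ocal(b)}$. Composing these networks, and merging the two adjacent affine maps, gives a depth $3$ network of width $m^{\Ocal(b)}$ and error at most $\epsilon$.\qed

\begin{thebibliography}{99}
\small

\bibitem[Barron(1993)]{barron1993}
A.~R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Transactions on Information Theory}, 39(3), 1993.

\bibitem[Bortolotto et~al.(2026)]{bortolotto2026}
C.~Bortolotto, F.~Ganacim, and R.~I. Oliveira. Depth separation for neural networks under Gaussian measure. arXiv:2610.28800, 2026.

\bibitem[Daniely(2017)]{daniely2017}
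A.~Daniely. Depth separation for neural networks. In \emph{COLT}, 2017.

\bibitem[Davidson and Szarek(2001)]{davidson2001}
K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, volume~1, 2001.

\bibitem[DeVore and Lorentz(1993)]{devore1993}
R.~A. DeVore and G.~G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.

\bibitem[Eldan and Shamir(2016)]{eldan2016}
R.~Eldan and O.~Shamir. The power of depth for feedforward neural networks. In \emph{COLT}, 2016.

\bibitem[Hsu et~al.(2021)]{hsu2021}
D.~Hsu, C.~Sanford, R.~Servedio, and E.~V. Vlatakis-Gkaragkounis. On the approximation power of two-layer networks of random ReLUs. In \emph{COLT}, 2021.

\bibitem[Ledoux and Talagrand(1991)]{ledoux1991}
M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[Lepski et~al.(1999)]{lepski1999}
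O.~Lepski, A.~Nemirovski, and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113, 1999.

\bibitem[Li et~al.(2014)]{li2014}
Y.~Li, H.~L. Nguyen, and D.~P. Woodruff. On sketching matrix norms and the top singular vector. In \emph{SODA}, 2014.

\bibitem[Newman(1964)]{newman1964}
D.~J. Newman. Rational approximation to $|x|$. \emph{Michigan Mathematical Journal}, 11, 1964.

\bibitem[Nisan and Wigderson(1996)]{nisan1996}
N.~Nisan and A.~Wigderson. Lower bounds on arithmetic circuits via partial derivatives. \emph{Computational Complexity}, 6, 1996.

\bibitem[Paterson and Stockmeyer(1973)]{paterson1973}
M.~S. Paterson and L.~J. Stockmeyer. On the number of nonscalar multiplications necessary to evaluate polynomials. \emph{SIAM Journal on Computing}, 2(1), 1973.

\bibitem[Rahimi and Recht(2007)]{rahimi2007}
A.~Rahimi and B.~Recht. Random features for large-scale kernel machines. In \emph{NIPS}, 2007.

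\bibitem[Safran(2026)]{safran2026}
I.~Safran. Every layer counts: An exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.

\bibitem[Safran et~al.(2019)]{ses2019}
I.~Safran, R.~Eldan, and O.~Shamir. Depth separations in neural networks: What is actually being separated? In \emph{COLT}, 2019. arXiv:1904.06984.

\bibitem[Safran et~al.(2025)]{srv2025}
I.~Safran, D.~Reichman, and P.~Valiant. Depth separations in neural networks: Separating the dimension from the accuracy. In \emph{COLT}, 2025. arXiv:2402.07248.

\bibitem[Venturi et~al.(2022)]{venturi2022}
L.~Venturi, S.~Jelassi, T.~Ozuch, and J.~Bruna. Depth separation beyond radial functions. \emph{Journal of Machine Learning Research}, 23(122), 2022.

\bibitem[Wu and Yang(2016)]{wu2016}
Y.~Wu and P.~Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Transactions on Information Theory}, 62(6), 2016.

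\bibitem[Yang(2026)]{yang2026}
L.~F. Yang. Near-optimal bounds for sketching the Schatten norms. arXiv:2608.22247, 2026.

\bibitem[Zhu and Ren(2026)]{zhu2026}
Z.~Zhu and J.~Ren. Depth separation and sharp approximation bounds under product distributions. arXiv:2612.41251, 2026.

\end{thebibliography}

\end{document}
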